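# Can the Design Cancel the Bias of Local Linear Regression?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how small the conditional mean integrated square error of univariate local linear regression can be when the $n$ design points, as well as the bandwidth, are chosen freely. For a bounded, symmetric, unimodal kernel with compact support, and bandwidths up to $c/\log n$, no design gives a rate faster than $n^{-4/5}$ at any nonlinear, twice continuously differentiable regression function. This holds even if the design is tailored to that function. The answer changes when side lobes of relative height below 4% are attached to the Epanechnikov kernel. On a grid whose mesh equals the bandwidth and is of order $n^{-1/7}$, the ordinary local linear estimator then attains the rate $n^{-6/7}$ for every function with three continuous derivatives. No nonnegative kernel, design and bandwidth improve on $n^{-6/7}$ for both $x^2$ and $x^3$.

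*Key words and phrases.* Bandwidth, bias reduction, convergence rate, local linear regression, mean shift, optimal design.

*Abbreviated title:* Design and local linear bias.

## 1 Introduction

The leading bias of local linear regression does not involve the design density $f$ (Fan (1992)), but the next term does. Huang and Fan (1996), in constructing a root-$n$ bandwidth selector, expand the conditional bias to second order. The nonrandom part of the expansion is

$$
\frac{h^2m''}{2}\Big\{\mu_2-h^2(\mu_4-\mu_2^2)\Big(\frac{f'^2}{f^2}-\frac{f''}{2f}\Big)\Big\}+\frac{h^4\mu_4m^{(4)}}{24}, \tag{1.1}
$$

where $m$ is the regression function, $h$ is the bandwidth, and $\mu_j=\int u^jK(u)du$ for the kernel $K$. The design term can oppose $\mu_2$, and the two become comparable when $f$ changes by a constant factor within one bandwidth. Moreover, the criterion that Huang and Fan minimize over $h$ is conditional on the design, so it can also be minimized over the design. Can a design with structure on the scale of $h$ cancel the leading bias, and so beat the rate $n^{-4/5}$?

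Earlier work does not appear to answer this. Müller (1984) and Cheng, Hall and Titterington (1998) optimize first-order risk formulas over smooth design densities, for which the correction in (1.1) is negligible. Box and Draper (1959) and Fedorov, Montepiedra and Nachtsheim (1999) construct designs that take account of bias in global and local least squares, respectively. Hall et al. (1997) and Gaïffas (2005) study the loss caused by a vanishing design density. Minimax bounds such as Stone's (1982) concern the worst function in a class, and do not limit the rate at a given smooth function.

Faster rates have been obtained by changing the estimator. Choi and Hall (1998) evaluate the fitted line away from the centre of its window. Choi, Hall and Rousson (2000), and recently Chang and Braun (2026), sharpen the data.

Here the estimator is left unchanged, and the answer turns out to depend on the kernel. For the usual compactly supported kernels and $h\le c/\log n$, no design beats $n^{-4/5}$. For slightly different kernels, still symmetric and nonnegative, a grid design gives $n^{-6/7}$, and this exponent cannot be improved uniformly over cubic polynomials.

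Notation is fixed in Section 2. The lower bound is stated in Section 3, and the faster rate and its optimality in Section 4. Section 5 examines the assumptions through three examples. The theorems are proved in the Appendix.

## 2 Local linear fitting on an arbitrary design

A *design* is any list of real numbers $X_1,\dots,X_n$, with ties allowed. We observe

$$
Y_i=m(X_i)+\sigma(X_i)\varepsilon_i,
$$

where, given the design, the $\varepsilon_i$ are uncorrelated with mean 0 and variance 1. Put $u_i=(X_i-x)/h$ and $s_j=s_j(x)=\sum_i u_i^jK(u_i)$. The local linear estimator is $\hat m(x)=\sum_iW_iY_i$, with

$$
W_i=\frac{K(u_i)(s_2-s_1u_i)}{s_0s_2-s_1^2},\qquad \sum_iW_i=1,\qquad\sum_iW_iu_i=0. \tag{2.1}
$$

Write $B(x)=\sum_iW_im(X_i)-m(x)$ and $v(x)=\sum_iW_i^2$. For a weight function $w$ with support $[a,b]$, the conditional mean integrated square error is

$$
M(h)=\int\Big\{B^2(x)+\sum_iW_i^2\sigma^2(X_i)\Big\}w(x)\,dx. \tag{2.2}
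$$

Where fewer than two distinct points have positive kernel weight, the fit is undefined, and we set $v$ and the expression in braces equal to $\infty$. As in Huang and Fan (1996), $h_{OPT}$ denotes a minimizer of $M(h)$.

For $m(x)=x^2$ the bias is

$$
B(x)=h^2\,\frac{s_2^2-s_1s_3}{s_0s_2-s_1^2}. \tag{2.3}
$$

If all the $W_i$ were nonnegative, convexity would give a lower bound for the bias. On a lopsided window some of them are negative, and (2.3) can vanish. In fact it can vanish on an interval many bandwidths long (Example 1), so no argument confined to one window can give a lower bound.

## 3 A lower bound for all designs

**Conditions (A):**

(A1) The weight $w$ is continuous on $[a,b]$ and positive on $(a,b)$. The function $\sigma^2$ is continuous and lies between two positive constants.

(A2) The function $m$ has two continuous derivatives and is not linear on $[a,b]$.

(A3) The kernel $K$ is a symmetric probability density, positive on $(-1,1)$ and zero elsewhere. For some $\Lambda\ge0$, the function $K(u)e^{-\Lambda u}$ is finite and nonincreasing on $[0,1)$.

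After rescaling, (A3) holds with $\Lambda=0$ for every bounded, symmetric, unimodal kernel with compact support. This includes the uniform, triangular, Epanechnikov, biweight and tricube kernels. It also allows Lipschitz kernels with several modes, provided they have no interior zero and are monotone near $\pm1$. Nothing is assumed about the design.

**Theorem 1** *Assume Conditions (A) and let $0<\alpha<1/4$. There are positive constants $c_0$ and $c$, depending only on $m,\sigma,w,K$ and $\alpha$, such that for every $n\ge2$, every design and every $0<h\le c_0/\log n$,*

$$
M(h)\ \ge\ c\,n^{-4/5}\big\{(n^{1/5}h)^{-1}+(n^{1/5}h)^{\alpha}\big\}. \tag{3.1}
$$

*In particular, $M(h)\ge c\,n^{-4/5}$.*

The bound is deterministic. It therefore holds for every realization of a random design, and for designs chosen with knowledge of $m$.

The theorem also locates the optimal bandwidth. Let $h_{OPT}$ be taken over $(0,c_0/\log n]$. On any design with $M(h_{OPT})\le An^{-4/5}$, (3.1) gives

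$$
(c/A)\,n^{-1/5}\le h_{OPT}\le (A/c)^{1/\alpha}\,n^{-1/5}.
$$

Thus the familiar order of $h_{OPT}$ needs no design density. It is forced whenever the best rate is attained.

The idea of the proof is that a design can cancel the bias only where it is steeply rising or falling. A long rise makes the number of points grow exponentially, which inflates the variance elsewhere. The design must therefore have many modes, and each mode leaves some bias behind. Quantitatively, if the integrated variance is $R/(nh)$ with $R<n$, the integrated squared bias is at least

$$
c\,h^4R^{-3}\log^{-7}(2+R).
$$

Beating $n^{-4/5}$ would require it to be of smaller order than $h^4R^{-4}$.

## 4 A kernel and a design that cancel the bias

Let $P$ be a bounded, positive, even function on $(-\frac12,\frac12)$. Define a kernel with main lobe $P$ by

$$
K(u)=P(u),\qquad K(u\pm1)=\frac{u^2}{2(1-u^2)}\,P(u)\qquad(|u|<\tfrac12), \tag{4.1}
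$$

and $K=0$ elsewhere. Normalizing $K$ does not affect the estimator. The result is a bounded symmetric density with compact support, so it meets the kernel condition of Huang and Fan (1996). It violates (A3), since it vanishes at interior points of its support.

For $P(u)=1-4u^2$, the kernel is Lipschitz and its main lobe is the Epanechnikov kernel. The side lobes reach 3.6% of the central height.

The design is obtained by drawing $n$ independent points from a density $f$ and rounding each to the nearest multiple of $h$. The responses are measured at the rounded points.

**Theorem 2** *Assume (A1). Suppose that, on a neighborhood of $[a,b]$, $m$ has three continuous derivatives and $f$ is positive and continuously differentiable. Let $h$ be nonrandom and of exact order $n^{-1/7}$. For the kernel (4.1) and the rounded design,*

$$
M(h)=\frac{407}{241920}\,h^6\int\Big(m'''+3m''\frac{f'}{f}\Big)^2w
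+\frac{143}{160}\,\frac1{nh}\int\frac{\sigma^2w}{f}+o_P(n^{-6/7}).
$$

*In particular, $\inf_{h'>0}M(h')=O_P(n^{-6/7})$ on this design.*

Neither the kernel nor the design depends on $m$. Together they make the window lopsided by just the right amount at almost every $x$. The effect is the one Choi and Hall (1998) produce by moving the point of evaluation. We do not propose this as a replacement for local quadratic fitting. Its purpose is to show that nonnegativity and symmetry of the kernel do not explain the rate $n^{-4/5}$.

The side lobes can be arbitrarily small. Given a bounded symmetric kernel $K_0$ on $[-1,1]$, take $P(u)=K_0(Au)+A^{-2}$ with $A>2$. Then $K(\cdot/A)$ is within $O(A^{-2})$ of $K_0$ uniformly, and within $O(A^{-1})$ in $L^1$. So every kernel in Theorem 1 is a limit of kernels for which its conclusion fails.

One might hope that more elaborate lobes would remove further bias terms. They cannot.

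**Theorem 3** *Assume (A1). Let $\hat m(x)$ be the value at $x$ of a line fitted by weighted least squares, with any nonnegative measurable weights $k_i(x)$ that do not depend on the responses. Let $M_2$ and $M_3$ be its risks (2.2) for $m(x)=x^2$ and $m(x)=x^3$. Then, for every $n\ge2$ and every design,*

$$
\max(M_2,M_3)\ge c\,n^{-6/7},
$$

*where $c>0$ depends only on $w$ and $\sigma$.*

This covers every nonnegative kernel and every constant or variable bandwidth. The proof uses the fact that the weights (2.1) change sign at most once. The link between sign changes and the order of a kernel is classical; see Gasser, Müller and Mammitzsch (1985).

## 5 Examples

**Example 1** *The range of $h$ in Theorem 1 is sharp up to the constant $c_0$.* Let $K$ satisfy (A3) and put $t_j(\gamma)=\int u^jK(u)e^{\gamma u}du$. Then

$$
t_2^2-t_1t_3=-\tfrac12\iint uu'(u-u')^2K(u)K(u')e^{\gamma(u+u')}\,du\,du'.
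$$

This is positive at $\gamma=0$. It is negative for large $\gamma$, because $uu'<0$ forces $u+u'<1$. Hence it vanishes at some $\gamma>0$.

Take $h=C/\log n$, and sample the design from the density $f(t)\propto e^{\gamma t/h}$ on $[a-h,b+h]$. Let $\epsilon=\gamma(b-a)/C$, with $C$ so large that $\epsilon<1/5$. On $[a,b]$ we have $nhf(x)\ge cn^{1-\epsilon}$. Bernstein's inequality for interval counts and the bounded variation of $K$ give, uniformly on $[a,b]$,

$$
s_j(x)=nhf(x)\big\{t_j+O_P\big((n^{\epsilon-1}\log n)^{1/2}\big)\big\}.
$$

By (2.1) and (2.3), $M(h)=O_P(n^{-1+\epsilon})=o_P(n^{-4/5})$ for every quadratic $m$.

**Example 2** *Clustering can improve the constant.* Take the uniform kernel, $m(x)=x^2/2$, and $w=\sigma=1$ on $[0,1]$. Among positive continuous design densities the uniform one is best, and gives

$$
M(h)\sim\frac{h^4}{36}+\frac1{2nh}.
$$

On an equally replicated grid of mesh $h$, the estimator interpolates linearly between the means at neighboring sites, and

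$$
M(h)\sim\frac{h^4}{120}+\frac2{3nh}.
$$

The ratio of the two minima is $(576/607.5)^{1/5}\approx0.989$. So the best smooth design need not be asymptotically best among all designs.

**Example 3** *Positivity of the kernel cannot replace (A3).* Fit a line to $t^2$ at the sites $l=-2,\dots,2$, with weights $e^{\gamma l}$. Its error at $y\in(0,\frac12)$ is $2-y^2$ when $\gamma=0$. As $\gamma\to\infty$, the error tends uniformly to $-(1-y)(2-y)$. Let $\gamma(y)$ be the smallest positive zero of the error; it is bounded in $y$. Define

$$
K(l-y)=K(y-l)=e^{\gamma(y)l}\qquad(|l|\le2,\ 0<y<\tfrac12).
$$

This specifies, almost everywhere, a symmetric kernel that lies between two positive constants on $(-\frac52,\frac52)$. On an equally replicated grid of mesh $h$, the estimator reproduces quadratics.

Under the assumptions of Theorem 2, neighboring counts have ratio $1+O_P(h)$, which perturbs the total weight at each site by $O_P(h)$. The bias is therefore $O_P(h^3)$, and again $M(h)=O_P(n^{-6/7})$.

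We have not determined the best constant in Theorem 1. Kernels with unbounded support are not covered by that theorem.

## 6 Appendix

We first prove two lemmas, in which $h=1$ and (A3) holds. Throughout them, $I=[z-\ell,z+\ell]$ with $\ell\ge10$. The interval $I$ contains at most $N$ design points, and $\int_Iv\le U<\infty$. Constants do not depend on the design or on $\ell,N,U$.

By (A3), $K$ is bounded, is bounded away from zero on compact subsets of $(-1,1)$, and satisfies

$$
K(u')\le e^{\Lambda}K(u)\qquad(|u|\le|u'|). \tag{6.1}
$$

Put $p_\theta=s_1+\theta s_2$ for $|\theta|\le1$. There is a constant $C_0\ge\sup K$ such that

$$
p_\theta(x')-p_\theta(x)\ge-C_0N(x'-x)\qquad(z-\ell+1\le x<x'\le z+\ell-1). \tag{6.2}
$$

To see this, write $u(1+\theta u)K(u)=\phi(u)K_1(u)$, where $K_1(u)=K(u)e^{-\Lambda|u|}$ is nonincreasing in $|u|$. On $[-1,1]$, the function $\phi$ is Lipschitz and $u\phi(u)\ge0$. Hence $\phi\,dK_1\le0$, and $d(\phi K_1)\le C_0\,du$. Summing over the design points in $I$ gives (6.2).

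Fix $\lambda=1/25$. The first lemma finds an approximate mode of the design.

**Lemma 1** *We have $NU\ge1$. There are constants $C_1,c>0$, depending only on $K$, with the following property. If $\ell\ge C_1\log(2NU)$, then some $x_0$ with $|x_0-z|\le\ell-3$ satisfies $s_0(x_0+)\ge c/U$ and*

$$
\int_{x_0}^{x_0+r}p_{-\lambda}\le0\le\int_{x_0-r}^{x_0}p_{\lambda}\qquad(0<r\le1). \tag{6.3}
$$

**Proof:** Let $\bar K(u)=\int_{|u|}^\infty yK(y)dy$ and $\Psi(x)=\sum_i\bar K(X_i-x)$. Then $\Psi'=s_1$ almost everywhere. This is the mean shift identity of Fukunaga and Hostetler (1975), and $\bar K$ is the "shadow" of $K$ in the sense of Cheng (1995). Also $\bar K\le1$, and $\bar K\le e^\Lambda K$ by (6.1).

Some $x$ with $|x-z|\le\frac12$ has $v(x)\le U$. Since $\sum W_i=1$, the Cauchy–Schwarz inequality shows that its window contains at least $1/U$ points. Thus $NU\ge1$. One half of this window contains at least $1/(2U)$ points. The midpoint $x_c$ of that half satisfies $|x_c-z|\le1$ and $\Psi(x_c)\ge c/U$. Define

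$$
\Phi(x)=\Psi(x)-\lambda\Big|\int_{x_c}^xs_2\Big|.
$$

Suppose that, for every integer $l$ with $2\le l\le\ell-4$, some $x\in[x_c+l,x_c+l+1]$ has $\Phi(x)\ge\Phi(x_c)$. Let $G(l)$ count the design points in $[x_c+1,x_c+l]$. For such an $x$,

$$
\Psi(x)\le G(l+2)-G(l-1),\qquad \int_{x_c}^xs_2\ge\mu_2G(l-1).
$$

Therefore

$$
G(l+2)\ge(1+\lambda\mu_2)G(l-1)+c/U.
$$

Iterating over $l=2,5,8,\dots$ gives $NU\ge c(1+\lambda\mu_2)^{\ell/3-3}$. This is impossible when $C_1$ is large enough.

Hence $\Phi<\Phi(x_c)$ throughout $[x_c+l_+,x_c+l_++1]$ for some $2\le l_+\le\ell-4$. By symmetry, the same is true on an interval $[x_c-l_--1,x_c-l_-]$ with $2\le l_-\le\ell-4$.

Let $x_0$ maximize $\Phi$ over $[x_c-l_--1,x_c+l_++1]$. It lies at distance at least 1 from both ends, so $|x_0-z|\le\ell-3$ and

$$
\Psi(x)-\Psi(x_0)\le\lambda\Big|\int_{x_0}^xs_2\Big|\qquad(|x-x_0|\le1).
$$

This is (6.3). Finally, $e^\Lambda s_0(x_0+)\ge\Psi(x_0)\ge\Phi(x_0)\ge\Psi(x_c)\ge c/U$. $\Box$

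The second lemma shows that the mode forces bias.

**Lemma 2** *Suppose that $\ell\ge C_1\log(2NU)$ and $0<\kappa_1\le m''\le\kappa_2$ on $I$. Then*

$$
\int_IB^2\ge c\,(NU)^{-3},
$$

*where $c>0$ depends only on $K,\kappa_1,\kappa_2$.*

**Proof:** Translate so that $x_0=0$. Put $k_i=\lim_{x\downarrow0}K(X_i-x)$ and $S_j=s_j(0+)=\sum_ik_iX_i^j$. By (6.3) and (6.2), $p_{-\lambda}(0+)\le0$ and $p_\lambda(0+)\ge p_\lambda(0-)\ge0$. Thus

$$
|S_1|\le\lambda S_2,\qquad S_0\ge c/U. \tag{6.4}
$$

Let $\eta>0$ be a small constant, which will be fixed in Case 2.

*Case 1: $S_2\ge\eta/U$.* We show that the weights are positive on a short interval to the right of 0. For $0<x\le1$ define

$$
D(x)=s_1(x)-S_1+C_0Nx.
$$

By (6.2) with $\theta=0$, $D$ is nonnegative and nondecreasing. By (6.2) with $\theta=\pm1$, we have $|s_2(x)-S_2|\le D(x)$. Together with (6.4), this gives

$$
p_{-\lambda}(x)\ge(1-\lambda)D(x)-2\lambda S_2-C_0Nx.
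$$

Take $r=\lambda S_2/(C_0N)$, which is at most $\lambda$. Integrating over $(0,2r)$ and using (6.3),

$$
0\ge(1-\lambda)rD(r)-4\lambda S_2r-2C_0Nr^2.
$$

Hence $D(r)\le6\lambda S_2/(1-\lambda)=S_2/4$. For $0<x\le r$ it follows that

$$
s_2(x)\ge\tfrac34S_2,\qquad |s_1(x)|\le(\lambda+\tfrac14)S_2\le\tfrac12s_2(x).
$$

By (2.1), $W_i\ge K(u_i)/(2s_0)$ for every $i$. Subtracting from $m$ its tangent at $x$, we obtain

$$
B(x)\ge\frac{\kappa_1}2\sum_iW_iu_i^2\ge\frac{\kappa_1s_2}{4s_0}\ge\frac{cS_2}N .
$$

So $\int_0^rB^2\ge c(S_2/N)^3\ge c\eta^3(NU)^{-3}$.

*Case 2: $S_2<\eta/U$.* Now the design near 0 is a tight cluster. We show that the fit behaves like linear interpolation on a set of fixed measure.

By (6.4), if $\eta$ is small enough in terms of $K$, then

$$
\sum_{|X_i|>1/16}k_i\le256S_2\le S_0/2.
$$

At least $S_0/(2\sup K)$ points then lie in $[-\frac1{16},\frac1{16}]$. Consequently

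$$
s_2(x)\ge c_2S_0\qquad(\tfrac18\le x\le\tfrac14).
$$

Next let $0<x\le\frac14$. Points with $X_i\ge x$ contribute nonnegative terms to $p_{-\lambda}(x)$. For $X_i<x$ we have $K(X_i-x)\le Ck_i$. This follows from (6.1) if $X_i\le0$, and from $k_i\ge c$ if $0<X_i<x$. Hence

$$
p_{-\lambda}(x)\ge-C_2S_0\qquad(0<x\le\tfrac14).
$$

The constants $c_2$ and $C_2$ depend only on $K$.

Let $T=\{x\in(0,\frac14]:s_1(x)\le s_2(x)\}$. On $(0,\frac14]\setminus T$ we have $p_{-\lambda}\ge s_2/2\ge0$. Thus (6.3) with $r=\frac14$ yields

$$
0\ge\tfrac12c_2S_0\big(\tfrac18-|T|\big)-C_2S_0|T|.
$$

So $|T|\ge4\delta$ for some $\delta>0$ depending only on $K$. Remove from $T$ the interval $(0,\delta)$ and the set where $v>U/\delta$. The remaining set $T'$ has measure at least $2\delta$.

Fix $x\in T'$. Its window lies in $(-1+\delta,\frac54)$. Call a point of the window *near* if $X_i\le\frac12$, and *far* otherwise. For near points, $k_i$ is bounded below by a constant depending only on $K$. By the Cauchy–Schwarz inequality,

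$$
\sum_{\rm near}|W_iX_i|\le\Big(v(x)\sum_{\rm near}X_i^2\Big)^{1/2}\le\Big(\frac U\delta\,CS_2\Big)^{1/2}\le\Big(\frac{C\eta}\delta\Big)^{1/2}=:\epsilon .
$$

For far points, $0<u_i<1$. Since $s_1\le s_2$, (2.1) gives $W_i\ge0$ for them. Also $\sum_iW_iX_i=x$, so

$$
\sum_{\rm far}W_iX_i\ge\delta-\epsilon.
$$

Subtract from $m$ its chord through $0$ and $x$. The remainder at $t$ is $t(t-x)\,m[0,x,t]$, where the divided difference lies in $[\kappa_1/2,\kappa_2/2]$. Far points have $X_i-x\ge\frac14$. Therefore

$$
B(x)=\sum_iW_iX_i(X_i-x)\,m[0,x,X_i]\ge\frac{\kappa_1}8(\delta-\epsilon)-\frac{\kappa_2}2\,\epsilon .
$$

Fix $\eta$ so small that the right side is at least $\kappa_1\delta/16$. Then $\int_{T'}B^2\ge c\ge c(NU)^{-3}$, because $NU\ge1$. $\Box$

**Proof of Theorem 1:** Choose a closed interval $J\subset(a,b)$ on which $m''$ does not vanish. Changing the sign of $m$ if necessary, we have $0<\kappa_1\le m''\le\kappa_2$ on $J$. Put

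$$
\mathcal V=\int_Jv,\qquad\mathcal B=\int_JB^2,\qquad R=nh\mathcal V.
$$

By (A1), $M(h)\ge c(\mathcal B+\mathcal V)$. We may assume that $M(h)$ is finite and $h\le1$.

The value $v(x)$ is at least the reciprocal of the number of points in the window at $x$. That number integrates to at most $2nh$. Hence $R\ge|J|^2/2$ by the Cauchy–Schwarz inequality, which gives the first term of (3.1). If $R\ge n$, then $\mathcal V\ge1$, and the second term follows as well.

Suppose that $R<n$, and set $\ell=C_3\log(2+R)$, with $C_3$ to be chosen. For $c_0$ small enough in terms of $C_3$, we have $2\ell h\le|J|$. Then $J$ contains $q\ge|J|/(4\ell h)$ nonoverlapping closed blocks of length $2\ell h$.

Each design point belongs to at most two blocks. By Markov's inequality, some block contains at most $8n/q$ points and also satisfies

$$
\int v\le4\mathcal V/q,\qquad\int B^2\le4\mathcal B/q.
$$

Rescale this block by $x\mapsto x/h$, and replace $m$ by $h^{-2}m(h\,\cdot)$. The bounds on $m''$ are unchanged. We are in the setting of the lemmas with

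$$
N=C\ell nh,\qquad U=C\ell\mathcal V,\qquad\int_IB^2\le C\ell h^{-4}\mathcal B,
$$

where $C$ depends only on $|J|$.

Since $NU=C^2\ell^2R$, a sufficiently large $C_3$ ensures $\ell\ge10$ and $\ell\ge C_1\log(2NU)$ for every $R$. Lemma 2 now gives

$$
\mathcal B\ge c\,h^4R^{-3}\log^{-7}(2+R).
$$

Let $\rho=(4-\alpha)/(1+\alpha)$, so that $3<\rho<4$. As $R$ is bounded below, $\mathcal B\ge ch^4R^{-\rho}$. A sum of two positive numbers is at least any weighted geometric mean of them. Hence

$$
M(h)\ge c\Big(\frac{h^4}{R^{\rho}}+\frac R{nh}\Big)\ge c\,h^{4/(1+\rho)}(nh)^{-\rho/(1+\rho)}=c\,n^{-4/5}(n^{1/5}h)^\alpha .
$$

This is the second term of (3.1). $\Box$

**Proof of Theorem 2:** Let $N_j$ be the number of observations at $jh$, and let $\bar Y_j$ be their mean. Bernstein's inequality gives, uniformly over the sites near $[a,b]$,

$$
N_j=nhf(jh)\{1+o_P(h)\},
$$

because $(\log n/(nh))^{1/2}=o(h)$.

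Write $x=(j+y)h$ with $0<|y|<\frac12$; the excluded $x$ form a null set. Only the sites $j+l$ with $l=-1,0,1$ receive weight. By (4.1), their kernel weights are proportional to

$$
(k_{-1},k_0,k_1)=\big(y^2,\ 2(1-y^2),\ y^2\big).
$$

Put $\rho_l=N_j/N_{j+l}$. Then $\rho_{\pm1}=1\mp hf'(x)/f(x)+o_P(h)$.

By the Gauss–Markov theorem, $\hat m(x)=\sum_lA_l\bar Y_{j+l}$, where $A$ minimizes $\sum_lA_l^2\rho_l/k_l$ subject to $\sum A_l=1$ and $\sum lA_l=y$. The vectors meeting these constraints are $L+\zeta d$, where

$$
L=\big(\tfrac12y(y-1),\ 1-y^2,\ \tfrac12y(y+1)\big),\qquad d=(1,-2,1).
$$

Here $L$ is the vector of quadratic interpolation weights. The minimizer has

$$
\zeta=-\frac{\sum_lL_ld_l\rho_l/k_l}{\sum_ld_l^2\rho_l/k_l}
=-\frac{\frac12(\rho_1+\rho_{-1})-1+\dfrac{\rho_1-\rho_{-1}}{2y}}{\dfrac{\rho_1+\rho_{-1}}{y^2}+\dfrac2{1-y^2}} .
$$

In particular, $\zeta=0$ when the three counts are equal. In general, uniformly in $x$,

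$$
\zeta=\frac{hf'(x)}{2f(x)}\,y(1-y^2)+o_P(h).
$$

The error of quadratic interpolation is $h^3y(1-y^2)m'''(x)/6+o(h^3)$. The second difference of $m$ is $h^2m''(x)+o(h^2)$. Thus

$$
B(x)=\frac{h^3}6\,y(1-y^2)\Big\{m'''(x)+3m''(x)\frac{f'(x)}{f(x)}\Big\}+o_P(h^3).
$$

The conditional variance is

$$
\frac{\sigma^2(x)}{nhf(x)}\Big\{\sum_lL_l^2+o_P(1)\Big\},\qquad\sum_lL_l^2=1-\tfrac32y^2+\tfrac32y^4.
$$

The averages of $y^2(1-y^2)^2$ and $\sum_lL_l^2$ over $(-\frac12,\frac12)$ are $407/6720$ and $143/160$. Integrating cell by cell gives the result. $\Box$

**Proof of Theorem 3:** Let $r=n^{-1/7}$, and fix a point $x$ at which the fit is defined. In this proof put $u_i=X_i-x$ and $b_j=\sum_iW_iu_i^j$.

As in (2.1), $W_i=\beta k_i(x)(1-\gamma u_i)$ for some $\beta>0$ and some real $\gamma$. The numbers $\pi_i=W_i(1-\gamma u_i)$ are therefore nonnegative, and

$$
\sum_i\pi_i=1,\qquad\sum_i\pi_iu_i^2=b_2-\gamma b_3 .
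$$

Suppose that $r|b_2|+|b_3|\le r^3/32$. We claim that

$$
\sum_{|u_i|<2r}|W_i|\ge\tfrac25 . \tag{6.5}
$$

If $|\gamma|\le1/r$, then $\sum\pi_iu_i^2\le r^2/32$. So the points with $|u_i|\le r/4$ carry $\pi$-mass at least $\frac12$. For these points $W_i\ge\frac45\pi_i$, and (6.5) follows.

If $|\gamma|>1/r$, then $\sum\pi_iu_i^2\le|\gamma|r^3/32$. For $|u_i|\ge2r$ we have $|1-\gamma u_i|\ge|\gamma u_i|/2$, and hence

$$
|W_i|\le\frac{\pi_iu_i^2}{4|\gamma|r^3}.
$$

These weights total at most $1/128$ in absolute value. Since $\sum W_i=1$, (6.5) follows again.

Let $N(x)$ count the design points within $2r$ of $x$. By (6.5) and the Cauchy–Schwarz inequality, at each $x$ either

$$
r|b_2|+|b_3|>r^3/32\qquad\text{or}\qquad v(x)\ge\frac4{25N(x)} .
$$

Fix a closed interval $J\subset(a,b)$ of positive length. As $\int N\le4nr$, we have $N(x)\le8nr/|J|$ on at least half of $J$.

The biases for $x^2$ and $x^3$ are $b_2$ and $b_3+3xb_2$. On $J$, the sum of their squares is at least $c(b_2^2+b_3^2)$. Therefore

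$$
M_2+M_3\ge c\min\{r^6,(nr)^{-1}\}=c\,n^{-6/7}.\qquad\Box
$$
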